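# Limits of the outcome space approach to generalized concave multiplicative problems with affine data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization, over a polytope, of an affine function plus a product of $k\ge2$ positive affine functions. Thang and Kim solve this problem to a tolerance $\varepsilon$ by branch and bound in a two-dimensional outcome space. We show that on each fixed instance their algorithm takes $O(\log\log(1/\varepsilon))$, $\Theta(\log(1/\varepsilon))$, $\Theta(\varepsilon^{-1/6})$ or $\Theta(\varepsilon^{-1/2})$ iterations. In the last three cases, no choice of supporting lines in that space saves more than a constant factor, which may depend on the instance. We also show that, for rational data and with $k$ part of the input, deciding whether the optimal value reaches a given threshold is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete. As an application, locating an optimal efficient point to within a distance smaller than $1/2$ is hard for the same class under Turing reductions.

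*Key words and phrases.* Global optimization, generalized multiplicative problem, outcome space, branch and bound, lower bound, PosSLP.

## 1. Introduction

This paper concerns the problem
$$\max\ g(x)=g_0(x)+\prod_{i=1}^k g_i(x)\quad\text{s.t. } x\in X,\tag{GCMP}$$
where $k\ge2$, $X\subset\mathbb R^n$ is a nonempty polytope, $g_0,\dots,g_k$ are affine, and $g_1,\dots,g_k$ are positive on $X$. Its optimal value is denoted by $g^*$.

Thang and Kim [20] treat this problem, more generally for concave data, by grouping the factors into their geometric mean. Only two criteria remain, whatever $k$ is. Their Algorithm OS encloses the resulting efficient curve by supporting lines, and they prove that it stops for every tolerance $\varepsilon>0$. We ask how far the number of iterations can be reduced, and what it costs to remove the tolerance.

No iteration bound is given in [20]. Worst-case bounds of order $\varepsilon^{-1/2}$ are known for related schemes that approximate a whole convex curve [2, 16]. Bounds for individual instances, in the form of integrals of the optimality gap, are known in Lipschitz optimization [3, 7]. We use both ideas. The new fact is that, for affine data, the efficient curve can meet the optimal level curve only to order 1, 2 or 3, unless the two share an arc. This leaves four rates for all $n$ and $k$. Three of them are matched by lower bounds that hold for every choice of supporting lines in the outcome space (Theorem 1).

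The exact problem is NP-hard already for $k=2$ [9, 14]. For unbounded $k$ we know of no earlier classification. The general upper bound is the existential theory of the reals, $\exists\mathbb R$, which was recently placed in the counting hierarchy (see [11]).

Recall that PosSLP asks whether the integer computed from 1 by a given circuit with gates $+,-,\times$ is positive. An oracle for it captures polynomial time with exact unit-cost arithmetic [1]. It is not known to lie in NP [4], and it is open whether $\mathrm{NP}^{\mathrm{PosSLP}}=\exists\mathbb R$ [17]. We prove that for rational data and unbounded $k$ the question "$g^*\ge t$?" is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete (Theorem 2). The closest earlier hardness results of this kind known to us are the PosSLP-hardness of semidefinite feasibility [19] and of locating Nash equilibria [6].

Section 2 determines the possible orders of contact. Section 3 counts iterations, and Section 4 treats the exact problem. Section 5 gives the application to the efficient set, and Section 6 contains examples.

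## 2. The efficient curve in the outcome space

Following [20], put
$$P=\prod_{i=1}^k g_i,\qquad f=(g_0,P^{1/k}),\qquad Z=f(X)-\mathbb R^2_+,\qquad \varphi(z)=z_1+z_2^k .$$
Then $Z$ is closed and convex, and $g=\varphi\circ f$. A point of $Z$ is *efficient* if no other point of $Z$ is at least as large in both coordinates.

Both theorems use Laguerre's classical inequality for real-rooted polynomials, in the following form with a remainder.

**Proposition 1.** *Let $x\in X$, $v\in\mathbb R^n$, $h_i=\langle\nabla g_i,v\rangle/g_i(x)$ and $\psi(\tau)=P(x+\tau v)$. Then*
$$\psi''(0)^2-\psi'(0)\psi'''(0)\ \ge\ P(x)^2\sum_{i\ne j}h_i^2h_j^2 .\tag{1}$$

*Proof.* Put $p_j=\sum_i h_i^j$. Since $\psi(\tau)=P(x)\prod_i(1+\tau h_i)$, the first three derivatives of $\psi/P(x)$ at 0 are $p_1$, $p_1^2-p_2$ and $p_1^3-3p_1p_2+2p_3$. The left side of (1), divided by $P(x)^2$, therefore equals
$$p_1^2p_2-2p_1p_3+p_2^2=\sum_i h_i^2(p_1-h_i)^2+\sum_{i\ne j}h_i^2h_j^2.\qquad\square$$

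If $Z$ has only one efficient point, no iteration is needed. We exclude this case until the end of Section 3. The efficient set is then a curve $\{(u(s),s):s\in I\}$, where $I=[s_0,s_1]$ and $0<s_0<s_1$. The function $u$ is continuous, concave, strictly decreasing and semialgebraic. Define the gap
$$\Delta(s)=g^*-u(s)-s^k\ge0 .$$
Its zeros correspond to the optimal outcomes.

**Proposition 2.** *Let $\Delta(s^*)=0$, and fix a side of $s^*$ that meets $I$. On this side and near $s^*$, the function $u$ agrees with a function analytic at $s^*$. There $\Delta$ either vanishes identically or has a zero of order 1, 2 or 3 at $s^*$.*

*Proof.* For each $s$, choose $x(s)$ with $f(x(s))=(u(s),s)$ in a face of $X$ of least possible dimension. By semialgebraicity, one face $F$ serves for all $s\ne s^*$ near $s^*$ on the given side. Each such $x(s)$ lies in the relative interior of $F$.

We work in the affine hull of $F$. There $c=\nabla g_0$ is nonzero, because $u$ is not constant. If all factors were constant along some nonzero direction, efficiency would make $g_0$ constant along it too, and $x(s)$ could be moved to a smaller face. Hence $\log P$ has a negative definite Hessian on $\Omega=\{g_1,\dots,g_k>0\}\supset F$.

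The point $x(s)$ maximizes $P$ on the slice $F\cap\{g_0=u(s)\}$, so $\nabla\log P(x(s))$ is parallel to $c$. The same holds at a limit point $x^*$ of $x(s)$ as $s\to s^*$. Put $z^*=u(s^*)$. The implicit function theorem, applied to
$$\nabla\log P(\xi)=\mu c,\qquad g_0(\xi)=z,$$
gives an analytic curve $\xi(z)$ with $\xi(z^*)=x^*$. By strict concavity, $\xi(z)$ is the unique maximizer of $P$ on $\Omega\cap\{g_0=z\}$. Thus $x(s)=\xi(u(s))$.

The analytic function $z\mapsto P(\xi(z))^{1/k}$ inverts $u$ on the given side. If its derivative vanished at $z^*$, then $u$ would have infinite slope at $s^*$. For a concave decreasing function this is possible only at $s_1$. It would give $\Delta<0$ just to the left of $s_1$, which is impossible. So $u$ extends analytically to $s^*$ with nonzero derivative, and $\Delta$ has the same order at $s^*$ as $D(z)=g^*-g(\xi(z))$ has at $z^*$.

Suppose that $D'=D''=D'''=0$ at $z^*$. Put $v=\xi'(z^*)$ and $H=\nabla^2g(x^*)$. Since $\nabla g(\xi(z))$ is parallel to $c$ and $\langle c,\xi'(z)\rangle=1$, we have
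$$\nabla g(\xi(z))=-D'(z)\,c .$$
In particular $\nabla g(x^*)=0$. Differentiating once gives $Hv=0$. Differentiating twice and pairing with $v$ gives $\nabla^3g(x^*)[v,v,v]=0$.

By (1), at most one factor varies along $v$. Hence $g$ is affine on the line $x^*+\mathbb Rv$, and so equals $g^*$ on it. This line crosses all nearby slices, so $D\le0$ near $z^*$. As $\Delta\ge0$, the gap vanishes identically near $s^*$ on the given side. $\square$

The *order* $r\in\{1,2,3,\infty\}$ of an instance is the largest order in Proposition 2, taken over all zeros and sides. Here $r=\infty$ means that $\Delta$ vanishes on an interval.

## 3. The number of iterations

We recall Algorithm OS [20], with $0<\varepsilon<1$. It keeps finitely many *nodes* on the efficient curve, each with a supporting line of $Z$. It starts from the two endpoints, with normals $(1,0)$ and $(0,1)$.

Two adjacent nodes and the meeting point of their lines span a triangle, possibly a segment, which contains the arc between them. The bound $\alpha$ of the arc is the maximum of $\varphi$ on this triangle. Let $\beta$ be the best value found so far. An iteration has three steps.

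1. Select a retained arc with the largest $\alpha$, and a point $\hat z$ of its triangle with $\varphi(\hat z)=\alpha$.
2. Split the arc at the Euclidean projection $p$ of $\hat z$ onto $Z$. The new node $p$ receives the normal $\hat z-p$.
3. Update $\beta$ and discard the arcs with $\alpha\le\beta+\varepsilon(|\beta|+1)$. Stop if none remains.

If $\hat z\in Z$, then $\hat z$ is optimal and we let the algorithm stop. Let $N(\varepsilon)$ be the number of iterations.

For comparison, let $N^*(\varepsilon)$ be the least number of supporting half-planes of $Z$ such that
$$\varphi\le g^*+\varepsilon(|g^*|+1)$$
on their intersection with the strip $\mathbb R\times I$. These half-planes may be chosen with full knowledge of the instance. The lines produced by Algorithm OS have this property, so $N^*(\varepsilon)\le N(\varepsilon)+2$.

**Theorem 1.** *Fix an instance of (GCMP) with affine data and order $r$. As $\varepsilon\to0$, the following estimates hold, with constants depending on the instance.*

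| $r$ | $N(\varepsilon)$ and $N^*(\varepsilon)$ |
|---|---|
| $1$ | $O(\log\log(1/\varepsilon))$ |
| $2$ | $\Theta(\log(1/\varepsilon))$ |
| $3$ | $\Theta(\varepsilon^{-1/6})$ |
| $\infty$ | $\Theta(\varepsilon^{-1/2})$ |

It suffices to bound $N$ from above and $N^*$ from below. In this section $c,C$ denote positive constants that depend only on the instance.

### 3.1. Upper bound

Consider an iteration after which the algorithm continues. The threshold in Step 3 never decreases, so the selected arc has the largest bound among all arcs, discarded or not. Hence $\varphi(\hat z)\ge g^*$.

Splitting an arc does not increase its bound, and some bound exceeds $\varphi(p)+\varepsilon$ after the iteration. Since $\varphi$ is Lipschitz on the initial triangle, the distance $d=\|\hat z-p\|$ satisfies
$$Cd\ \ge\ \varphi(\hat z)-\varphi(p)\ \ge\ \max\{\varepsilon,\Delta(p_2)\}.\tag{2}$$

The function $\varphi$ is convex for $z_2>0$, and it is larger at $\hat z$ than at both ends of the arc. So $\hat z$ is the meeting point of the two lines. Let $z$ be either end of the arc, and let $\nu_z,\nu_p$ be the unit normals at $z,p$. From $\langle\nu_z,\hat z-z\rangle=0$ and $\langle\nu_p,z-p\rangle\le0$ we get
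$$d\,\langle\nu_z,\nu_p\rangle=\langle\nu_z,z-p\rangle\le\|\nu_z-\nu_p\|\,\|z-p\|.\tag{3}$$

Now examine the nodes present after any such iteration. For adjacent nodes with second coordinates $a<b$, let $\rho$ be their distance and $\theta$ the distance between their unit normals. The normals turn through a total angle of $\pi/2$, so at most one pair has $\theta>1$. For every other pair, the inner product of the normals is at least $1/2$. Apply (2) and (3) at the iteration that created the younger node of the pair. This gives
$$\rho\,\theta\ \ge\ c\,\bigl(\varepsilon+\min\{\Delta(a),\Delta(b)\}\bigr).\tag{4}$$

Both $\sum\rho$ and $\sum\theta$ are bounded. By the Cauchy–Schwarz inequality, at most $C\tau^{-1/2}$ pairs have $\rho\theta\ge\tau$. Thus $N(\varepsilon)=O(\varepsilon^{-1/2})$ in all cases.

Let $r$ be finite. Then $\Delta$ has finitely many zeros. On each side of each zero $s^*$, choose a short closed interval $J\subset I$ ending at $s^*$, on which $u$ is analytic and $\Delta(s)\ge c|s-s^*|^r$. Outside these intervals $\Delta\ge c$. By (4), only $O(1)$ pairs have both nodes outside them. Also, only $O(1)$ of the intervals $[a,b]$ contain an endpoint of some $J$.

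Every remaining pair lies in the interior of one $J$, where $\rho,\theta\le C(b-a)$. If $y<y'$ are the distances from $s^*$ to $a$ and $b$, in increasing order, then (4) gives
$$y'-y\ \ge\ c\,(\sqrt\varepsilon+y^{r/2}).$$
In particular, all but one of the nodes in the interior of $J$ have $y\ge c\sqrt\varepsilon$.

*Case $r=1$.* Here $y'/c^2\ge\sqrt{y/c^2}$. After $O(\log\log(1/\varepsilon))$ nodes we have $y\ge c^2/2$, and only $O(1)$ further nodes fit in $J$.

*Case $r=2$.* Here $y'\ge(1+c)y$, so there are $O(\log(1/\varepsilon))$ nodes.

*Case $r>2$.* There are $O(\varepsilon^{1/r-1/2})$ nodes with $y\le\varepsilon^{1/r}$, and $O(\tau^{1-r/2})$ nodes with $\tau\le y\le2\tau$. Summing over $\tau=2^j\varepsilon^{1/r}$ gives $O(\varepsilon^{1/r-1/2})$. For $r=3$ this is $O(\varepsilon^{-1/6})$.

### 3.2. Lower bound

Put $\varepsilon'=\varepsilon(|g^*|+1)$ and take half-planes as in the definition of $N^*(\varepsilon)$. Those that cut the strip have the form $z_1\le\ell_j(z_2)$, with $\ell_j$ affine and $\ell_j\ge u$ on $I$. The functions
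$$q_j(s)=g^*+\varepsilon'-s^k-\ell_j(s)$$
satisfy $q_j\le\Delta+\varepsilon'$ and $q_j''\le-k(k-1)s_0^{k-2}$ on $I$. The intervals $\{s\in I:q_j(s)\ge0\}$ cover $I$.

On such an interval $[a,b]$, strong concavity gives $\Delta(s)+\varepsilon'\ge c(s-a)(b-s)$. Since $\int_a^b((s-a)(b-s))^{-1/2}ds=\pi$, we obtain
$$N^*(\varepsilon)\ \ge\ c\int_I\frac{ds}{\sqrt{\Delta(s)+\varepsilon'}} .$$
Up to constant factors, a zero of order 2 contributes at least $\log(1/\varepsilon)$ to the integral. A zero of finite order $r>2$ contributes at least $\varepsilon^{1/r-1/2}$, and an interval of zeros at least $\varepsilon^{-1/2}$. This proves Theorem 1. $\square$

## 4. The exact problem

Now let the data be rational, with $X$ given by linear inequalities. The assumptions on $X$ and on the factors can be checked by linear programming.

**Theorem 2.** *Given an instance of (GCMP) with rational affine data, where $k$ is part of the input, and a rational number $t$, deciding whether $g^*\ge t$ is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete under polynomial-time many-one reductions.*

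### 4.1. Membership

Let $S\ge2$ be the input length. Write $a\lesssim b$ if $a\le2^{S^{O(1)}}b$, with an absolute constant in the exponent. For an integer $q\ge1$, put $\eta=2^{-2^q}$. Call a rational vector *short* if a circuit with $(S+q)^{O(1)}$ gates $+,-,\times,\div$ computes it from 1.

We use the following standard estimate for Newton's method.

**Proposition 3.** *Let $\Psi$ have an $M$-Lipschitz derivative on the unit ball about $z$. Suppose that $\|\Psi'(z)^{-1}\|\le K$, $KM\ge1$ and $\|\Psi(z)\|\le1/(16K^2M)$. If Newton's method starts within $1/(4KM)$ of $z$, then its $q$-th iterate is within $\eta+4K\|\Psi(z)\|$ of $z$.*

*Proof.* Within distance $1/(2KM)$ of $z$, the inverse of $\Psi'$ has norm at most $2K$. By Taylor's formula, the distances $e_j$ of the iterates from $z$ satisfy $e_{j+1}\le KMe_j^2+2K\|\Psi(z)\|$. Induction gives
$$2KMe_j\le\max\{2^{-2^j},\,8K^2M\|\Psi(z)\|\}\le1/2.\qquad\square$$

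**Proposition 4.** *There is an optimal solution $x^*$ such that, for every $q$, some short vector $\tilde x$ satisfies $\|\tilde x-x^*\|\lesssim\eta$.*

*Proof.* Choose $x^*$ in a face $F$ of least dimension $d$. If $d=0$, then $x^*$ itself is short. Otherwise, parametrize the affine hull of $F$ by $d$ of the coordinates, written $\xi$. The restricted data have polynomial length. At the point $\xi^*$ representing $x^*$ we have $\nabla g=0$ and $H=\nabla^2g\preceq0$. Moreover $\|\xi^*\|\lesssim1$ and $1\lesssim g_i(\xi^*)\lesssim1$ for $i\ge1$, since affine functions attain their extrema at vertices.

At least two factors vary along every nonzero direction of $F$. Otherwise $g$ would be affine, hence constant, along that direction, and $x^*$ could be moved to a smaller face. So the rational matrix with rows $\nabla g_1,\dots,\nabla g_k$ has full column rank after any one row is deleted. Its least singular value is then $\gtrsim1$. In the notation of Proposition 1, every unit vector $v$ satisfies
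$$\sum_{i\ne j}h_i^2\gtrsim1\quad\text{for each fixed } j.\tag{5}$$

Let $\lambda\ge0$ be the least eigenvalue of $-H$, and let $v$ be a unit eigenvector for it. The quadratic form of $-H$ is $P\sum h_i^2-P(\sum h_i)^2$, and its second term has rank at most one. By (5) and interlacing, all the other eigenvalues of $-H$ are $\gtrsim1$.

*Step 1. There is a short vector $\xi^\circ$ with $\|\xi^\circ-\xi^*\|\lesssim\lambda+\eta$.*

By (1) and (5), $\lambda^2+|\psi'(0)\psi'''(0)|\gtrsim1$, while $|\psi'(0)|\lesssim1$. So there is $\lambda_0\gtrsim1$ such that $\lambda\le\lambda_0$ implies
$$|\nabla^3g(\xi^*)[v,v,v]|\gtrsim1.\tag{6}$$
Assume $\lambda\le\lambda_0$. As in the computation of turning points [13], consider the extended system
$$\Psi(\xi,w,\tau)=\bigl(\nabla g(\xi)+\tau w,\ \nabla^2g(\xi)w,\ \tfrac12(\|w\|^2-1)\bigr).$$
At $z=(\xi^*,v,0)$ we have $\|\Psi(z)\|=\lambda$ and
$$\Psi'(z)(\xi',w',\tau')=\bigl(H\xi'+\tau'v,\ \nabla^3g[v,\xi',\cdot]+Hw',\ \langle v,w'\rangle\bigr).$$
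Suppose that this vector has norm at most 1. We bound the unknowns in turn.

- The third block bounds $\langle v,w'\rangle$.
- The first block, projected onto $v^\perp$, bounds the part of $\xi'$ in $v^\perp$.
- The second block, paired with $v$, now bounds $\langle v,\xi'\rangle$, by (6).
- The remaining components bound $\tau'$ and the part of $w'$ in $v^\perp$.

All these bounds are $\lesssim1$. Thus we may take $K,M\lesssim1$ in Proposition 3.

If also $\lambda\le1/(16K^2M)$, start from a rounding of $z$ to polynomially many bits and take $q$ Newton steps. This gives $\xi^\circ$. Each step needs polynomially many gates: the derivatives of $P$ up to order three are sums of at most $k^3$ products, and the linear system is solved by Gaussian elimination with a suitable pivot order.

If either smallness assumption on $\lambda$ fails, then $\lambda\gtrsim1$ and $\xi^\circ=0$ works.

*Step 2. Refinement.*

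If $\lambda\le\eta$, we are done. Otherwise we apply Proposition 3 to $\nabla g$ at $\xi^*$, with $K=1/\lambda$ and a Lipschitz constant $M$ such that $\lambda\le M$ and $1\le M\lesssim1$. Choose an integer $p$ with
$$\lambda/(8Md)<2^{-p}\le\lambda/(4Md).$$
Then $0\le p\le2^q+S^{O(1)}$, so $2^{-p}$ is short by repeated squaring. Round $2^p(\xi^*-\xi^\circ)$ to an integer vector $\nu$. By Step 1, $\|\nu\|\lesssim1$. The point $\xi^\circ+2^{-p}\nu$ is therefore short, and it lies within $\lambda/(4M)$ of $\xi^*$. After $q$ Newton steps the error is at most $\eta$. $\square$

To finish, we need two published bounds.

(i) [8, Theorem 1] Consider a nonempty compact connected set in $\mathbb R^n$, $n\ge2$, defined by $l$ weak polynomial inequalities, and a polynomial objective. Suppose that all degrees are at most an even number $d$ and all coefficients are integers of modulus at most $B$. If the minimum is not zero, its modulus is at least
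$$\bigl(2^{4-n/2}\max\{B,2n+2l\}\,d^n\bigr)^{-n2^nd^n}.$$
After clearing denominators, this shows that $g^*<t$ implies $t-g^*\ge2^{-2^{S^{O(1)}}}$.

(ii) Hoffman's bound [18, Chapter 10]. A point that violates each inequality of $X$ by at most $\tau$ lies at distance $\lesssim\tau$ from $X$.

Let $q$ be a sufficiently large polynomial in $S$. The machine guesses a circuit for $\tilde x$. It accepts if $\tilde x$ violates each constraint by at most $\sqrt\eta$ and $g(\tilde x)\ge t-\sqrt\eta$. By carrying numerators and denominators separately, it can perform these tests, and check that all divisors are nonzero, with the PosSLP oracle.

If $g^*\ge t$, Proposition 4 supplies an accepted guess. Conversely, acceptance and (ii) give $t-g^*\lesssim\sqrt\eta$, so $g^*\ge t$ by (i).

### 4.2. Hardness

We reduce from the following problem.

> (CS) Given a circuit with gates $+,-,\times$, the constant 1, inputs $b_1,\dots,b_m$ and outputs $C_j$, is there $b\in\{0,1\}^m$ such that $C_j(b)>0$ for all $j$?

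Problem (CS) is $\mathrm{NP}^{\mathrm{PosSLP}}$-hard. Indeed, let $b$ list the nondeterministic choices of an oracle machine and a presumed answer $\beta_j\in\{0,1\}$ to each query. A Boolean circuit computes the queries and the acceptance bit from $b$, and its gates can be written as $1-x$ and $xy$. The value $V_j$ of query $j$ is computed by a universal circuit, whose gates choose their operands and operations through sums with 0–1 weights. The outputs are the acceptance bit and the numbers $(2\beta_j-1)(2V_j-1)$.

Replacing each $C_j$ by $2C_j-1$, we assume that no output vanishes on $\{0,1\}^m$.

Put $\sigma(\tau)=\sqrt{1+\tau^2}-1$, and apply $\sigma$ and squaring to vectors coordinatewise. We first encode the circuit as an equation $a=a^0+U\sigma(a)$ with $U$ orthogonal. We then make that equation the equality case of an inequality for a product of affine functions.

*Step 1. Layers of squares.* In polynomial time one can find square integer matrices $W_1,\dots,W_L$ such that, for Boolean $b$, the recursion
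$$w^0=(1,b,0,\dots,0),\qquad w^\ell=W_\ell\,(w^{\ell-1})^2$$
produces positive multiples of the $C_j(b)$ among the coordinates of $w^L$.

To see this, let $z^\ell$ list 1, $b$ and the first $\ell$ gate values. Each entry of $z^\ell$ is an integer quadratic form in $z^{\ell-1}$, since linear terms can be multiplied by the entry 1. Let $\Lambda z$ list all the numbers $z_i\pm z_j$. Because $(z_i+z_j)^2-(z_i-z_j)^2=4z_iz_j$, an integer matrix maps $(\Lambda z^{\ell-1})^2$ to $4\Lambda z^\ell$. By homogeneity, positive multiples propagate from layer to layer. A first layer produces $\Lambda z^0$ from $(w^0)^2=w^0$, and a last layer extracts the outputs. All layers are padded with zeros to the same size.

*Step 2. Replacing squares by $\sigma$.* We imitate squaring at a very small scale, a device used for curved constraints in [12]. Let $\omega\ge2$ be an integer that bounds, for each $\ell$, the sum of the moduli of the entries of $W_\ell$. Put
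$$\kappa=\frac1{2\omega},\qquad\delta=9^{-m-1},\qquad B=\omega^{2^L}.$$
Then $\|w^\ell\|_\infty+1\le B$. Choose $T$, of polynomial magnitude, with $2^{-2^T}(3\omega B^4)^L\le1/2$.

Let $W$ be the block matrix on layers $0,\dots,T+L$ that maps layer $j-1$ to layer $j$. It does so by $\kappa$ times the identity for $j\le T$, and by $\kappa W_{j-T}$ for $j>T$. Thus $\|W\|\le1/2$. Let $a^0=a^0(b)$ equal $\delta w^0$ in layer 0 and vanish elsewhere. The equation
$$\bar a=a^0+W\sigma(\bar a)$$
determines $\bar a$ layer by layer.

For $j\le T$, layer $j$ of $\bar a$ equals $\theta_jw^0$, where $\theta_0=\delta$ and $\theta_j=\kappa\sigma(\theta_{j-1})$. For $j>T$, put $\theta_j=\kappa\theta_{j-1}^2/2$. As $\tau^2/3\le\sigma(\tau)\le\tau^2/2$ on $[-1,1]$, we have
$$(\kappa\delta/3)^{2^j}\le\theta_j\le2^{-2^j}.$$

Write layer $T+\ell$ as $\theta_{T+\ell}\hat w^\ell$, and let $E_\ell=\|\hat w^\ell-w^\ell\|_\infty$. Then $E_0=0$. Since $|2\sigma(\tau)-\tau^2|=\sigma(\tau)^2\le\tau^4/4$, we get
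$$E_\ell\le\omega(2BE_{\ell-1}+\theta_T^2B^4)\quad\text{whenever } E_{\ell-1}\le1 .$$
By induction, $E_\ell\le\theta_T^2(3\omega B^4)^\ell\le1/2$. The outputs in $w^L$ are nonzero integers. So the output coordinates of $\bar a$ have the signs of the $C_j(b)$, and their moduli are at least $\theta_{T+L}/2$.

*Step 3. An orthogonal system.* We use a rational version of Egerváry's dilation [5]. The matrix $\mathrm{Id}-W^\top W$ is positive definite, and it can be written as $R^\top R$, with $R$ rational and rectangular, in polynomial time. For this, take an $LDL^\top$ factorization and write each pivot $p/p'=pp'/p'^2$ as a sum of rational squares, using the binary expansion of $pp'$.

The matrix $V=\binom WR$ satisfies $V^\top V=\mathrm{Id}$. Hence
$$Q=\begin{pmatrix}V&\mathrm{Id}-VV^\top\\0&V^\top\end{pmatrix}$$
is orthogonal and has $W$ as its upper left corner. Partition it anew as $Q=\begin{pmatrix}W&Q_1\\Q_2&Q_3\end{pmatrix}$.

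Choose $D$, of polynomial magnitude, with $4\cdot2^{-2^D}<(\kappa\delta/3)^{2^{T+L}}$. Define the rational orthogonal map
$$U(x,y_0,\dots,y_D)=(Wx+Q_1y_D,\ Q_2x+Q_3y_D,\ y_0,\dots,y_{D-1}).$$
Pad $a^0$ with zeros and consider
$$a=a^0(b)+U\sigma(a).\tag{7}$$
Since $\|a^0\|\le1/9$, the right side is a contraction of the ball $\|a\|\le1/2$ into itself. So (7) has a solution in this ball. It has no other solution, because $|\sigma'|<1$ everywhere.

Write the solution as $(x,y_0,\dots,y_D)$. Then $y_j=\sigma(y_{j-1})$ for $j\ge1$, so $\|y_D\|\le2^{-2^D}$. The first block of (7) gives
$$\|x-\bar a\|\le\tfrac12\|x-\bar a\|+2^{-2^D}.$$
Hence $\|x-\bar a\|<\theta_{T+L}/2$. For Boolean $b$, the output coordinates of the solution of (7) therefore have the signs of the $C_j(b)$.

*Step 4. The instance.* The variables are $b_i$ and $\mu_i$ for $1\le i\le m$, numbers $Y_{ij}$ for $1\le i<j\le m$, and a vector $e$ of the same size as $a$. Define the affine expressions
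$$v=Ue,\qquad a=a^0(b)+v,\qquad y=1+\sum_i3^ib_i,$$
$$\bar y=1+\sum_i(2\cdot3^i+9^i)b_i+2\sum_{i<j}3^{i+j}Y_{ij}.$$
Coordinates are numbered so that $a^0_0=\delta$ and $a_i^0=\delta b_i$ for $1\le i\le m$. The polytope $X$ is given by
$$0\le b_i\le1,\qquad\max\{0,b_i+b_j-1\}\le Y_{ij}\le1,\qquad-1\le\mu_i\le\min\{b_i,\,v_i+1-b_i\},$$
$$0\le e_l\le1\ \text{ and }\ |a_l|\le\tfrac12\ \text{ for all } l,\qquad a_l\ge0\ \text{ for each output coordinate } l,$$
$$2\sum_le_l-\delta^2\Bigl(1+\sum_ib_i\Bigr)-2\delta\Bigl(v_0+\sum_i\mu_i\Bigr)\le0.\tag{8}$$
It is bounded and contains the origin. The objective is
$$g=-\bar y+y\cdot y\cdot\Pi,\qquad\Pi=\prod_l(1+e_l+a_l)(1+e_l-a_l).$$
All factors are at least $1/2$ on $X$, so this is an instance of (GCMP). The pair $y,\bar y$ is Matsui's device [9] for forcing integrality. The bounds on $Y_{ij}$ and $\mu_i$ are McCormick inequalities [10].

**Proposition 5.** *We have $g\le0$ on $X$. A vector $b$ extends to a point of $X$ with $g=0$ if and only if it solves (CS). At every such point, $\bar y=y^2$.*

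*Proof.* Put $\rho=\sum_ib_i(1-b_i)$. Convex combinations of the constraints give
$$Y_{ij}\ge b_ib_j-b_j(1-b_j),\qquad\mu_i\le b_iv_i+2b_i(1-b_i).$$
The first inequality yields
$$\bar y-y^2\ \ge\ \sum_jb_j(1-b_j)\,3^j\Bigl(3^j-2\sum_{1\le i<j}3^i\Bigr)\ \ge\ 9\rho .$$

Let $\chi_l=(1+e_l)^2-a_l^2$. Since $U$ is orthogonal, $\|v\|=\|e\|$, and the terms quadratic in $e$ cancel in the sum of the $\chi_l$. By (8) and the bound on $\mu_i$,
$$\sum_l(\chi_l-1)=2\sum_le_l-\delta^2\Bigl(1+\sum_ib_i^2\Bigr)-2\delta\Bigl(v_0+\sum_ib_iv_i\Bigr)\le5\delta\rho\le1 .$$
Now $\chi\le\exp(\chi-1)$, with equality only at $\chi=1$. Hence $\Pi\le\exp(5\delta\rho)\le1+10\delta\rho$. As $\delta y^2\le1/4$, it follows that $g\le-6\rho$.

Suppose that $g=0$. Then $\rho=0$, so $b$ is Boolean and $\Pi\le1$. This forces $\bar y=y^2$ and $\Pi=1$, and so every $\chi_l$ equals 1. Thus $e=\sigma(a)$, and $a$ solves (7). By Step 3 and the output constraints, $b$ solves (CS).

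Conversely, let $b$ solve (CS) and let $a$ solve (7). Set
$$e=\sigma(a),\qquad Y_{ij}=b_ib_j,\qquad\mu_i=b_iv_i.\tag{9}$$
Then every $\chi_l$ equals 1, so (8) holds with equality. The other constraints follow from $\|a\|\le1/2$, $|v_i|\le1$ and Step 3. At this point $g=0$. $\square$

Taking $t=0$ completes the proof of Theorem 2.

**Remark 1.** PosSLP reduces to its complement, because an integer $V$ is positive exactly when $1-V$ is not. Hence the problem of Theorem 2 belongs to NP if and only if PosSLP does.

**Remark 2.** For fixed $k$ the problem does belong to NP. The rank condition in the proof of Proposition 4 gives $\dim F\le k-1$. One guesses $F$ and decides the remaining problem, which has fixed dimension, in polynomial time [15].

## 5. Application to optimization over the efficient set

Let $X_E$ be the set of $x\in X$ for which $f(x)$ is efficient. The problem
$$\max\ \varphi(f(x))\quad\text{s.t. } x\in X_E\tag{$\mathrm P_{X_E}$}$$
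has the same optimal solutions as (GCMP), since $\varphi$ is increasing. Both theorems therefore apply to it. Moreover, the difficulty remains when only a rough location of the optimum is required.

**Proposition 6.** *For rational affine data and unbounded $k$, finding a point at distance less than $1/2$ from an optimal solution of $(\mathrm P_{X_E})$ is $\mathrm{NP}^{\mathrm{PosSLP}}$-hard under polynomial-time Turing reductions. The same holds for finding a point at distance less than $1/2$ from an optimal outcome in $\mathbb R^2$.*

*Proof.* Suppose that an instance of (CS) is solvable. By Proposition 5, every optimal solution of the associated instance contains a solution $b$ of (CS). The first coordinate of its outcome is the integer $-(1+\sum_i3^ib_i)^2$. Either kind of approximation thus reveals $b$ by rounding.

For a circuit computing an integer $V$, the condition $(2b_1-1)(2V-1)>0$ has exactly one Boolean solution, and that solution tells whether $V>0$. So one call to the approximation procedure decides PosSLP.

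For a general instance of (CS), one call produces a candidate $b$, and we reject if none can be decoded. Further calls test whether all $C_j(b)$ are positive. $\square$

## 6. Illustrative examples

**Example 1.** Every row of Theorem 1 occurs with $n=1$ and $k\le3$.

| $X$ | $g_0+P$ | $g^*-g(x)$ | $r$ |
|---|---|---|---|
| $[\frac12,1]$ | $-7x+(1+x)(2+x)(3-x)$ | $x^3-\frac18$ | $1$ |
| $[\frac12,\frac54]$ | $-x+x(3-x)$ | $(x-1)^2$ | $2$ |
| $[0,1]$ | $-7x+(1+x)(2+x)(3-x)$ | $x^3$ | $3$ |
| $[1,2]$ | $-x+x\cdot1$ | $0$ | $\infty$ |

In each case $g_0'<0<P'$ on $X$. So every point is efficient, and $s=P(x)^{1/k}$ is a regular change of variable. The order can then be read from the third column.

**Example 2.** The list of rates does not extend to concave $g_0$. For an even integer $j\ge4$, take $X=[1,2]$, $g_0=-x-(x-1)^j$, $g_1=x$ and $g_2=1$. Then $u$ is analytic and $\Delta(s)=(s^2-1)^j$. The arguments of Section 3 apply with $r=j$. Both $N(\varepsilon)$ and $N^*(\varepsilon)$ are $\Theta(\varepsilon^{1/j-1/2})$.

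**Example 3.** Even a doubly exponentially small tolerance need not locate the optimum. Apply Section 4.2 with $m=1$, $C_1=2b_1-1$, a large $T$ and $D=T+O(1)$. The instance has length polynomial in $T$. Its optimal value is 0, and every optimal solution has $g_0=-16$.

For $b_1=0$, formula (9) gives a point with $g=0$ and $g_0=-1$. It violates only the output constraint, and only by $O(2^{-2^T})$. By Hoffman's bound, for large $T$ there is a feasible point with
$$g\ge-2^{-2^{T-1}},\qquad g_0\ge-2 .$$
An efficient solution that dominates it satisfies the same inequalities. Its outcome lies at distance at least 14 from every optimal outcome.

## 7. Conclusion

For affine data, Algorithm OS follows one of four rates on each instance. Except in the fastest case, changing the branching rule can improve the number of supporting lines by at most a factor independent of $\varepsilon$. A larger gain requires bounds that use more than supporting lines in the two-dimensional outcome space.

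Although the number of factors disappears from the dimension of that space, it remains visible in the exact problem. For rational data the threshold problem is in NP when $k$ is fixed, and it is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete when $k$ is part of the input. We do not know whether the latter upper bound extends to a concave quadratic $g_0$.
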